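# THE EXACT CONVERGENCE EXPONENT OF ADAPTIVE CHAINS THAT LEARN FROM RUNNING SUMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** We study adaptive chains whose kernels leave the target invariant and are chosen from a finite-dimensional sum over all states up to and including the present one. On a finite state space this covers every rule that ignores the order of the history. We determine the worst-case exponent of convergence in total variation. Under a strong Doeblin condition with constant $a$, and with no continuity in the rule, the error is $O(n^{-\alpha+\varepsilon})$ with $\alpha=a-a^2/2$. If the kernels are also positive self-adjoint operators, $\alpha$ increases to $\sqrt{2a-a^2}/(1+\sqrt{2a-a^2})$. If a unit change in the sum changes the $i$th kernel by $O(i^{-\gamma})$, where $0\le\gamma<1/2$, the exponent becomes $\gamma+(1-2\gamma)\alpha$.

On general state spaces these bounds require moment and non-degeneracy conditions on the summands, and a bounded initial density. None of the exponents can be increased, even for reversible kernels, provided that arbitrarily large finite state spaces are allowed.

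**MATHEMATICS SUBJECT CLASSIFICATION** 65C05, 60J22

**KEY WORDS** Adaptive chains, strong Doeblin condition, diminishing adaptation, rate of convergence, Hardy inequality.

## 1. INTRODUCTION

An adaptive chain selects its transition kernel from its own history. Each kernel may preserve the target $\pi$ while the chain does not, because the selection is correlated with the present state. Holden (1998) studied such chains under a strong Doeblin condition. His bound consists of a geometric term and a term that measures this correlation. He gave two informal reasons why the second term should be small: the kernel may settle down, or the bulk of the history may be almost independent of the present state.

Later theory has mainly followed the first reason, under the name of diminishing adaptation. See Haario et al. (2001), Andrieu and Moulines (2006), Roberts and Rosenthal (2007) and, for an averaged version, Laitinen and Vihola (2024). Gilks et al. (1998) and Holden et al. (2009) avoid the condition through special constructions. The quantitative bounds of Andrieu and Atchadé (2007) and Brown and Rosenthal (2024) depend on how fast the adaptation diminishes. If the kernel changes by $i^{-\gamma}$ in iteration $i$, comparison with a frozen kernel gives an error of about $n^{-\gamma}$, and gives nothing for $\gamma=0$. The lower bounds of Brown and Rosenthal come from the tails of $\pi$.

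This paper determines how much the second reason gives when the history is stored in a running sum that includes the present state. Under the assumptions of Section 4 the worst-case exponent is

$$\kappa=\gamma+(1-2\gamma)\,\frac{2\sqrt K}{(1+\sqrt K)^2},\qquad 0\le\gamma<\tfrac12 .$$

For reversible kernels, $K$ is the ratio between the largest and the smallest integrated autocorrelation time allowed. The case $\gamma=0$ permits any measurable rule. The exponent does not depend on the target or on the dimension of the sum. Theorem 1 gives the upper bound, and Theorem 2 gives finite chains that come arbitrarily close to it.

The joint density of the sum and the state behaves like a solution of a heat equation with measurable coefficients. We use the decay argument of Nash (1958) and an exponential bound of the type in Lezaud (1998). The main estimate is related to the regularity in time studied by Auscher et al. (2019) and Bechtel et al. (2024). It treats the kernel as an unknown feedback obeying a quadratic constraint, a device from control theory (Megretski and Rantzer 1997). The lower bound passes an oscillation to successively higher frequencies, an idea that appears in Miller (1974). Here the transfer must be carried out by Markov kernels and with the least possible loss.

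## 2. A motivating example

Let $\pi$ be uniform on $\{-1,1\}$ and let $0<\rho<1$. The two kernels

$$r_h(y,x)=\tfrac12(1+\rho hxy),\qquad h=\pm1,$$

preserve $\pi$ and satisfy $r_h(y,x)\ge(1-\rho)\pi(y)$. Let $h_i=x_1\cdots x_i$, which records the parity of the number of visits to $-1$. We compare two ways of moving from $x_i$ to $x_{i+1}$.

1. Use $h=h_{i-1}$. Then $Ex_{i+1}=\rho Eh_i$ and $Eh_{i+1}=\rho$. Hence $Ex_n=\rho^2$ for all $n\ge3$, and the chain does not converge to $\pi$.
2. Use $h=h_i$. Then $Ex_{i+1}=\rho Eh_{i-1}$ and $Eh_{i+1}=\rho Ex_i$. Hence $Ex_{i+3}=\rho^2Ex_i$, and the chain converges to $\pi$.

The adaptation does not diminish in either chain. They differ only in whether the present state has been counted. The convergence of the second chain is an instance of Theorem 1. Its geometric rate is special, as Theorem 2 shows.

## 3. Definition of the chains

Let $\pi$ be a probability measure on a standard Borel space $\Omega$. Let $\Theta$ be $\mathbb Z^d$ or $\mathbb R^d$, with counting or Lebesgue measure $\lambda$, and let $T:\Omega\to\Theta$ be measurable. For each $i$ and $\theta$, let $r_i(\cdot,x,\theta)$ be a Markov kernel that preserves $\pi$. It is assumed to be jointly measurable in $(x,\theta)$.

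**Adaptive chain with a running sum.**

1. Draw an initial pair $(\theta_1,x_1)$.
2. For $i=1,2,\dots$:

   (a) Draw $x_{i+1}$ from $r_i(\cdot,x_i,\theta_i)$.

   (b) Set $\theta_{i+1}=\theta_i+T(x_{i+1})$.

Suppose that $\Omega$ has $d+1$ points, all with positive probability. Let $T$ consist of the indicators of $d$ of them, and let $\theta_1=T(x_1)$. Then the kernel may be any symmetric function of $x_1,\dots,x_i$. We call such a chain *order-free*.

Let $p_n$ be the distribution of $x_n$. We bound the quantity

$$\Delta_n=E\,\|P(x_n\in\cdot\mid\theta_n)-\pi\|_{T.V.}\ \ge\ \|p_n-\pi\|_{T.V.},$$

which also measures the dependence between the sum and the present state.

## 4. Main assumptions and results

Let $R_{i,\theta}$ be the operator on $L^2(\pi)$ defined by $r_i(\cdot,\cdot,\theta)$. Put $\varphi(\xi)=\pi(e^{-\mathrm i\xi\cdot T})$. Here $\xi\in\mathbb R^d$ if $\Theta=\mathbb R^d$. Otherwise $\xi$ lies in the torus dual to $\mathbb Z^d$, and $|\xi|$ is its distance to the origin. The assumptions are as follows.

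**(A)** $T$ has finite moments of all orders under $\pi$, and $1-|\varphi(\xi)|^2\ge c\min(1,|\xi|^2)$ for some $c>0$.

**(B)** $\theta_1$ is bounded, and $(\theta_1,x_1)$ has a bounded density with respect to $\lambda\otimes\pi$.

**(C)** There are constants $0\le\sigma\le\rho<1$ such that, for all $i$, $\theta$ and $f\in L^2(\pi)$ with $\pi(f)=0$,

$$\Big\|R_{i,\theta}f-\frac{\rho-\sigma}2f\Big\|\le\frac{\rho+\sigma}2\|f\|.$$

**(D)** There are constants $C_0$ and $0\le\gamma<1/2$ such that $\|R_{i,\theta}-R_{i,\theta'}\|\le C_0i^{-\gamma}$ whenever $|\theta-\theta'|\le1$.

Order-free chains always satisfy (A) and (B). Every chain satisfies (D) with $\gamma=0$. For a reversible kernel, (C) says that the spectrum on functions with mean zero lies in $[-\sigma,\rho]$. The strong Doeblin condition

$$r_i(\cdot,x,\theta)\ge a\,\pi(\cdot)\qquad\text{for all }i,x,\theta\tag{1}$$

implies (C) with $\sigma=\rho=1-a$, see Section 6. Define

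$$A_+=\frac{1+\rho}{1-\rho},\quad A_-=\frac{1-\sigma}{1+\sigma},\quad K=\frac{A_+}{A_-},\quad \alpha=\frac{2\sqrt K}{(1+\sqrt K)^2},\quad\kappa=\gamma+(1-2\gamma)\alpha .\tag{2}$$

**THEOREM 1** Assume (A)–(D). For each $\varepsilon>0$ there is a constant $C$ such that

$$\|p_n-\pi\|_{T.V.}\le\Delta_n\le Cn^{-\kappa+\varepsilon}\qquad\text{for all }n.$$

The constant depends only on $\varepsilon$, $\pi$, $T$ and the bounds in (B)–(D).

**THEOREM 2** Let $0\le\sigma\le\rho<1$, $\rho>0$, $0\le\gamma<1/2$ and $\varepsilon>0$. There is a chain on a finite state space, with $\Theta=\mathbb Z^d$ and $\theta_1=T(x_1)$, that satisfies (A)–(D) and has the following properties.

1. Every kernel is reversible and satisfies (1) with $a=1-\rho$.
2. Along every path, $\sup_x\|r_{i+1}(\cdot,x,\theta_{i+1})-r_i(\cdot,x,\theta_i)\|_{T.V.}\le Ci^{-\gamma}$.
3. $\|p_n-\pi\|_{T.V.}\ge n^{-\kappa-\varepsilon}$ for infinitely many $n$.

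The state space in Theorem 2 depends on $\varepsilon$. A fixed state space may have a better exponent, which we do not determine. Property 2 with small $\gamma>0$ shows that diminishing adaptation at an unspecified speed does not improve the worst-case exponent $\alpha$.

**COROLLARY 1** Let $0<a<1$. Consider the numbers $b$ such that $\|p_n-\pi\|_{T.V.}=O(n^{-b})$ for every order-free chain satisfying (1), on every finite state space. Their supremum is

$$a-\frac{a^2}2 .$$

If only reversible kernels with non-negative spectrum are allowed, the supremum is

$$\frac{\sqrt{2a-a^2}}{1+\sqrt{2a-a^2}} .$$

*Proof* Apply both theorems with $\gamma=0$ and $\rho=1-a$, taking first $\sigma=\rho$ and then $\sigma=0$. The sum in Theorem 2 is a symmetric function of the history, so that chain is order-free. □

## 5. Estimation results

The slow rate in Theorem 2 concerns the distribution at a given time. Averages keep the usual Monte Carlo rate up to a logarithm.

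**THEOREM 3** Assume (A)–(D), and let $|f|,|g|\le1$. For each $b>0$ there is a constant $C$ such that, for $n\ge2$,

$$P\Big(\Big|\frac1n\sum_{i=1}^ng(x_i)-\pi(g)\Big|>C\sqrt{\frac{\log n}n}\Big)\le Cn^{-b}.$$

If $\Omega$ is finite, $\pi>0$ and $\Theta=\mathbb Z^d$, then for each $\varepsilon>0$, uniformly in $i$,

$$|\mathrm{Cov}(f(x_i),g(x_{i+n}))|\le C_\varepsilon n^{-\kappa+\varepsilon}.$$

## 6. Further discussion of the assumptions

Under (1), a kernel is a mixture of an independent draw from $\pi$, with weight $a$, and another kernel that preserves $\pi$. The latter is a contraction on $L^2(\pi)$. This gives (C) with $\sigma=\rho=1-a$.

A Metropolis–Hastings kernel satisfies (1) when its proposal does (Holden 1998, Section 6). Conversely, a reversible kernel used as a proposal is always accepted. The first exponent in Corollary 1 is therefore also exact for Metropolis–Hastings chains with proposals bounded below by $a\pi$.

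The independence sampler has non-negative spectrum, compare Liu (1996). Indeed, let $h$ be the density of the proposal with respect to $\pi$. The kernel is $\min(h(x),h(y))\pi(dy)$ plus a holding term, and $\min(h(x),h(y))$ is positive semidefinite. Random scan Gibbs kernels are averages of orthogonal projections, so they also have non-negative spectrum. For both families, a uniform spectral gap gives (C) with $\sigma=0$. We do not claim that the exponent is attained within these two families.

Suppose that $T$ has all moments. On $\mathbb Z^d$, (A) holds if the differences between the values that $T$ takes with positive probability generate $\mathbb Z^d$. On $\mathbb R^d$, it holds if a finite sum of independent copies of $T$ has a density. Assumption (B) holds if $x_1$ has a bounded density with respect to $\pi$ and $\theta_1$ is drawn independently and uniformly from a small ball. Histories of rejected proposals and infinite-dimensional sums are not covered.

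## 7. Practical advice

When the rule is irregular, the present state should be added to the sum before the next kernel is chosen. Section 2 shows that a delay of one iteration may leave a permanent bias.

When $a$ is small, the guarantee is improved by slowing the chain down. Replace each kernel $R$ by $(I+R)/2$, and add repeated states to the sum as usual. If $R$ satisfies (1), the triangle inequality shows that the new kernel satisfies (C) with $\sigma=0$ and $\rho=1-a/2$. The exponent then rises from about $a$ to about $\sqrt a$. For $a=0.02$ it rises from $0.0198$ to more than $0.12$.

If only one draw is needed, the kernel may be frozen during the last iterations, and (1) then gives geometric convergence. The theorems describe chains that continue to adapt.

## 8. An abstract formulation

Unless otherwise stated, norms are those of $L^2(\lambda\otimes\pi)$. Let $\Pi$ be integration over $x$ with respect to $\pi$, and let $Q=I-\Pi$. The operator

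$$(Su)(\theta,x)=u(\theta-T(x),x)$$

is unitary. Let $R_i^*$ act as the adjoint of $R_{i,\theta}$ for each $\theta$. Let $u_i$ be the density of $(\theta_i,x_i)$, and put

$$m_i=\Pi u_i,\qquad w_i=Qu_i,\qquad v_i=R_i^*w_i .$$

Then $\Pi v_i=0$, and

$$u_{i+1}=SR_i^*u_i=S(m_i+v_i),\qquad \Delta_n=\tfrac12\|w_n\|_{L^1}.\tag{3}$$

The kernel step and the update of the sum each preserve $\lambda\otimes\pi$. This is where we use that the present state is counted before the next kernel is chosen.

Define the quadratic form

$$J(v,w)=\|v\|^2-(\rho-\sigma)\,\mathrm{Re}\langle v,w\rangle-\rho\sigma\|w\|^2 .$$

The same notation is used for scalars and vectors. Assumption (C) gives

$$J(v_i,w_i)\le0,\qquad\|v_i\|\le\rho\|w_i\|.\tag{4}$$

Put $A=\sqrt{A_+A_-}$, so that $A_++A_-=2A(1-\alpha)/\alpha$. For scalars $V,W$, write $G=W-V$ and $H=W+V$. Expanding $J(V,W)=\mathrm{Re}\langle V-\rho W,V+\sigma W\rangle$ gives

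$$J(V,W)=c_0\Big(|H|^2+A^2|G|^2-2A\frac{1-\alpha}\alpha\,\mathrm{Re}\,H\bar G\Big),\qquad c_0=\frac{(1-\rho)(1+\sigma)}4 .\tag{5}$$

Now take Fourier transforms in $\theta$, with $d\xi$ normalised so that Plancherel's identity holds. For fixed $\xi\ne0$, $S$ becomes multiplication by $e^{-\mathrm i\xi\cdot T}$ in $L^2(\pi)$. Put

$$s=(1-|\varphi|^2)^{1/2},\qquad\psi=(e^{-\mathrm i\xi\cdot T}-\varphi)/s .$$

By (A), $s$ is comparable to $\min(1,|\xi|)$. The function $\psi$ has mean zero and norm one. The multiplication sends $1$ to $\varphi+s\psi$ and $\bar\psi$ to $s-\bar\varphi\psi$. It therefore maps $\{1,\bar\psi\}^\perp$ isometrically onto $\{1,\psi\}^\perp$. Write

$$\hat v_i=-V_i\bar\psi+v_i',\qquad\hat w_i=W_i\psi+w_i',\qquad v_i'\perp\bar\psi,\quad w_i'\perp\psi .$$

Then (3) gives

$$\hat m_{i+1}=\varphi\hat m_i-sV_i,\qquad W_{i+1}=s\hat m_i+\bar\varphi V_i,\qquad\|w'_{i+1}\|=\|v_i'\|.\tag{6}$$

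In particular,

$$|\hat m_i|^2-|\hat m_{i+1}|^2=|W_{i+1}|^2-|V_i|^2,\qquad s\max(|\hat m_i|,|\hat m_{i+1}|)\le|W_{i+1}|+2|V_i| .\tag{7}$$

The adaptive rule couples different frequencies. For $\gamma=0$, (4) is all that we need to know about this coupling.

## 9. Proof of Theorems

The letters $c$ and $C$ denote positive constants that may change from line to line. We shall use the following consequence of the Cauchy–Schwarz inequality:

$$(\rho x+y)^2\le x^2+y^2/(1-\rho^2).\tag{8}$$

The first lemma is an inequality of Hardy type. It determines the exponent in Theorem 1, and its extremal function gives the chain in Theorem 2.

**Lemma 1** Let $0<\beta<1$, $t>0$ and $0<z_0<z_1$. Every real Lipschitz function $F$ on $[z_0,z_1]$ satisfies

$$(2-\beta)\int_{z_0}^{z_1}z^{-\beta}(F^2)'\,dz\le\beta\int_{z_0}^{z_1}z^{-\beta}\big(tF^2+F'^2/t\big)\,dz+2z_1^{-\beta}F(z_1)^2 .\tag{9}$$

The function $F(z)=(z+\beta/2)e^{-z}$ satisfies

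$$(2-\beta)\int_0^\infty z^{-\beta}(F^2)'\,dz=\beta\int_0^\infty z^{-\beta}(F^2+F'^2)\,dz .\tag{10}$$

*Proof* By rescaling $z$ we may take $t=1$. With $y=z+\beta/2$, differentiation shows that

$$z^{-\beta}\{\beta(F^2+F'^2)-(2-\beta)(F^2)'\}=\beta z^{-\beta}\Big(F'+F-\frac Fy\Big)^2-\Big(\frac{2z^{1-\beta}F^2}y\Big)' .$$

Integration gives (9). For the stated function, the square and both boundary terms vanish, which gives (10). □

**Lemma 2** Assume (A)–(C), and let $0<\beta<2\alpha$. For $2\le j<n$ and $1\le L\le n-j$,

$$\sum_{n-L<i\le n}\|w_i\|^2\le C\Big(\frac L{n-j}\Big)^\beta\|u_j\|^2 .$$

*Proof* Let $z_0\ge1$ be a constant to be chosen, and put $\omega_i=(z_0+n-i)^{-\beta}$. All sums in this proof are over $j\le i<n$. Since $\omega_i\le(1+1/z_0)\omega_{i-1}$, summation by parts gives, for $y_i\ge0$,

$$\sum\omega_i(y_{i+1}-y_i)\ge-\omega_jy_j-z_0^{-1}\sum\omega_iy_{i+1}.\tag{11}$$

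For fixed $\xi\ne0$, put

$$N=\sum\omega_i(\|\hat v_i\|^2+\|\hat w_{i+1}\|^2),\qquad N_0=\omega_j\|\hat u_j\|^2 .$$

It suffices to show that, uniformly in $\xi$,

$$\sum\omega_iJ(\hat v_i,\hat w_i)\ge cN-CN_0 .\tag{12}$$

Indeed, the integral of the left side over $\xi$ is non-positive by (4). Hence $\sum\omega_i\|w_{i+1}\|^2\le C\omega_j\|u_j\|^2$, and the last $L$ weights are at least $(z_0+L)^{-\beta}$.

Put $c_1=1-(\rho-\sigma)/2$ and $c_2=\rho\sigma+(\rho-\sigma)/2$. Then $c_1-c_2=4c_0>0$, and

$$J(v,w)\ge c_1\|v\|^2-c_2\|w\|^2.\tag{13}$$

*Low frequencies.* Let $|\xi|\le\delta$, where $\delta$ is small. Then $s$ and $|\varphi-1|$ are $O(\delta)$, and

$$\|\psi+\bar\psi\|\le2\|1-\cos(\xi\cdot T)\|/s=O(\delta).$$

Write $\gtrsim$ for an inequality that holds up to an error $C(\delta+1/z_0)N+CN_0$, with $C$ independent of $\delta$ and $z_0$. Since $\|\hat u_j\|^2=|\hat m_{j-1}|^2+\|\hat v_{j-1}\|^2$, both $\sum\omega_i\|\hat v_{i-1}\|^2$ and $\sum\omega_i\|\hat w_i\|^2$ are at most $N_0+2N$.

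The bound on $\psi+\bar\psi$ gives

$$\langle\hat v_i,\hat w_i\rangle=V_i\bar W_i+\langle v_i',w_i'\rangle+O(\delta\|\hat v_i\|\|\hat w_i\|).$$

Apply (13) to $(v_i',w_i')$, and then use (6) and (11). This gives

$$\sum\omega_iJ(\hat v_i,\hat w_i)\gtrsim\sum\omega_iJ(V_i,W_i)+4c_0\sum\omega_i\|v_i'\|^2 .\tag{14}$$

Next we replace $W_i$ by $W_{i+1}$. Put $G_i=W_{i+1}-V_i$ and $H_i=W_{i+1}+V_i$. By (6), $G_i=s\hat m_i+(\bar\varphi-1)V_i$. Therefore

$$G_i-G_{i-1}=(\varphi-1)s\hat m_{i-1}-s^2V_{i-1}+(\bar\varphi-1)(V_i-V_{i-1}),$$

which is $O(\delta)(|V_i|+|V_{i-1}|+|W_i|)$ by (7). Since $W_{i+1}-W_i=V_i-V_{i-1}+G_i-G_{i-1}$,

$$J(V_i,W_i)-J(V_i,W_{i+1})\ge\frac{\rho-\sigma}2(|V_i|^2-|V_{i-1}|^2)+\rho\sigma(|W_{i+1}|^2-|W_i|^2)-|V_i||G_i-G_{i-1}| .$$

It follows from (11) that

$$\sum\omega_iJ(V_i,W_i)\gtrsim\sum\omega_iJ(V_i,W_{i+1}).\tag{15}$$

Let $F$ be the piecewise linear function with $F(z_0+n-i)=|\hat m_i|$ for $j\le i\le n$. From (6),

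$$\hat m_{i+1}-\frac\varphi{|\varphi|}\hat m_i=-\frac s{1+|\varphi|}\Big(\frac\varphi{|\varphi|}W_{i+1}+V_i\Big).$$

On the unit interval that corresponds to $i$ and $i+1$, we thus have

$$sF\le|G_i|+C\delta(|V_i|+|W_{i+1}|),\qquad 2|F'|/s\le|H_i|+C\delta(|V_i|+|W_{i+1}|).$$

On the same interval, $z^{-\beta}=\omega_i(1+O(1/z_0))$. Moreover $F^2$ is monotone there, with increment $\mathrm{Re}\,H_i\bar G_i$ by (7). Inequality (9) with $t=As^2/2$ now gives

$$\frac\beta{2-\beta}\sum\omega_i(|H_i|^2+A^2|G_i|^2)\gtrsim2A\sum\omega_i\,\mathrm{Re}\,H_i\bar G_i .$$

Together with (5), this yields

$$\sum\omega_iJ(V_i,W_{i+1})\gtrsim c_0\Big(1-\frac{1-\alpha}\alpha\cdot\frac\beta{2-\beta}\Big)\sum\omega_i(|H_i|^2+A^2|G_i|^2).$$

The coefficient is positive because $\beta<2\alpha$. Also $N=\sum\omega_i(|V_i|^2+|W_{i+1}|^2+2\|v_i'\|^2)$. Hence (14) and (15) give $\sum\omega_iJ(\hat v_i,\hat w_i)\gtrsim cN$. We fix $\delta$ so small that (12) follows for $|\xi|\le\delta$ and all large $z_0$.

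*High frequencies.* Let $|\xi|>\delta$. By (13), (6) and (7),

$$J(\hat v_i,\hat w_i)\ge2c_0(\|\hat v_i\|^2+\|\hat w_{i+1}\|^2)+\frac{c_1+c_2}2(|\hat m_{i+1}|^2-|\hat m_i|^2)+c_2(\|\hat w_{i+1}\|^2-\|\hat w_i\|^2).$$

Since $s\ge c\delta$, (7) and (11) show that the weighted sum is at least $2c_0N-CN/(\delta^2z_0)-CN_0$. This gives (12) when $z_0$ is large. □

**Lemma 3** Under (A)–(C), $\|u_i\|^2\le Ci^{-d/2}$.

*Proof* Put $E_i=\|u_i\|^2$. By (3) and (4), $E_i-E_{i+1}\ge(1-\rho^2)\|w_i\|^2$. Let $0<t\le1$. Use $|\hat m_i|\le1$ for $|\xi|\le t$, and (7) for $|\xi|>t$. This gives

$$E_i\le Ct^d+Ct^{-2}(E_i-E_{i+2}).$$

The choice $t^d=E_i/\max(2C,E_1)$ gives $E_i-E_{i+2}\ge cE_i^{1+2/d}$. By convexity, $E_{i+2}^{-2/d}-E_i^{-2/d}\ge2c/d$, and the lemma follows. □

**Lemma 4** Assume (A)–(C). Then the first assertion of Theorem 3 holds, and for all $\varepsilon,b>0$,

$$P(|\theta_n-n\pi(T)|>n^{1/2+\varepsilon})\le Cn^{-b}.$$

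*Proof* Let $|g|\le1$, $\pi(g)=0$ and $0<t\le1$. For real $f$ with $\|f\|=1$, put $F=e^{tg/2}f$. Since $\int g(\Pi F)^2=0$,

$$1=\int e^{-tg}F^2\ge\|F\|^2-t\int gF^2\ge\|F\|^2-2t\|QF\|\|F\| .$$

As $\|F\|^2\le3$, it follows that $\|\Pi F\|^2+\rho\|QF\|^2\le1+3t^2/(1-\rho)$. We also have

$$|\langle F_1,R_i^*F_2\rangle|\le\|\Pi F_1\|\|\Pi F_2\|+\rho\|QF_1\|\|QF_2\|.$$

By Cauchy–Schwarz, $e^{tg/2}R_i^*e^{tg/2}$ has norm at most $1+3t^2/(1-\rho)$. The operator $S$ commutes with multiplication by $e^{tg/2}$. Hence, for $D\subset\Theta$,

$$E\big[e^{t\sum_{i=2}^ng(x_i)};\,\theta_n\in D\big]\le C\lambda(D)^{1/2}e^{3nt^2/(1-\rho)} .$$

For $0<y\le1$, take $t=(1-\rho)y/6$ and apply this to $\pm g$. We get

$$P\Big(\Big|\sum_{i=2}^ng(x_i)\Big|\ge ny,\ \theta_n\in D\Big)\le C\lambda(D)^{1/2}e^{-(1-\rho)ny^2/12}.\tag{16}$$

Let $0<\eta<\min(\varepsilon/2,1/2)$ and $D=\{|\theta|\le Cn^2\}$. The sum remains in $D$ until the first $i\in[2,n]$ with $|T(x_i)|>n^\eta$, if there is one. The density of $(\theta_{i-1},x_i)$ is bounded by $\|u_1\|_\infty$, because both steps of the algorithm preserve $\lambda\otimes\pi$. The probability that such an $i$ exists is therefore at most $Cn^{2d+1}\pi(|T|>n^\eta)=O(n^{-b})$.

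The assertion on averages follows from (16) with $y=C\sqrt{\log n/n}$, after centring and rescaling $g$. For the assertion on $\theta_n$, let $g$ be a centred coordinate of $T1\{|T|\le n^\eta\}/(2n^\eta)$, and let $y=n^{\eta-1/2}$. The truncation changes $\pi(T)$ by $O(1/n)$. □

**Proof of Theorem 1** Fix $0<\beta<2\alpha$. Let $n$ be large and put $L=\lceil n^{2\gamma}\rceil$. Lemmas 2 and 3, with $j=\lfloor n/2\rfloor$, give

$$Y:=\sum_{n-3L<i\le n}\|w_i\|^2\le C(L/n)^\beta n^{-d/2}.$$

We first show that $\|w_n\|^2\le CY/L$. Let $D_hu(\theta,x)=u(\theta+h,x)-u(\theta,x)$. Let $\|\nabla u\|^2$ be the $\lambda$-average of $\|D_hu\|^2$ over $h\in\Theta$ with $|h|\le1$. Its Fourier multiplier is comparable to $s^2$. Thus (3), (4) and (7) give

$$\|\nabla u_i\|^2\le C(\|w_i\|^2+\|w_{i+1}\|^2),\qquad\|w_{i+1}\|\le\rho\|w_i\|+C\|\nabla u_i\|.\tag{17}$$

By (C) and (D), $\|D_hv_i\|\le\rho\|D_hw_i\|+C_0i^{-\gamma}\|w_i\|$. Since $D_h$ commutes with $S$ and $\Pi$, (8) gives

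$$\|\nabla u_{i+1}\|^2\le\|\nabla u_i\|^2+Ci^{-2\gamma}\|w_i\|^2 .\tag{18}$$

By the first part of (17), some $i_*\in(n-3L,n-2L]$ has $\|\nabla u_{i_*}\|^2\le CY/L$. By (18), a bound of the same form holds for all $i_*\le i\le n$. Iterating the second part of (17) gives

$$\|w_n\|\le\rho^{2L}Y^{1/2}+C(Y/L)^{1/2}\le C(Y/L)^{1/2}\le Cn^{-\gamma-(1-2\gamma)\beta/2-d/4}.$$

Let $D$ be the ball with centre $n\pi(T)$ and radius $n^{1/2+\eta}$. By Lemma 4,

$$\Delta_n\le\lambda(D)^{1/2}\|w_n\|+P(\theta_n\notin D)\le Cn^{-\gamma-(1-2\gamma)\beta/2+d\eta/2}.$$

The theorem follows by taking $\beta$ close to $2\alpha$ and $\eta$ small. □

**Proof of Theorem 2** Since $\rho>0$, we have $2\alpha<1$. Fix $\beta\in(2\alpha,1)$ and $\eta\in(0,1)$. We construct blocks of iterations that move an oscillation in the distribution of $\theta_i$ to a higher frequency. A final block turns the oscillation into a bias.

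*Step 1. The kernels.* Let $\ell$ be a large integer, $M=\ell^2$ and $d=(\ell+1)M$. Let $\pi$ be the product of $d$ binomial $(N,1/2)$ distributions on $\Omega=\{0,\dots,N\}^d$, and let $T(x)=x$. Start from any fixed state. Then (A) and (B) hold.

The vector $X$ with coordinates $(2x_k-N)/\sqrt N$ is bounded and symmetric, and has covariance $I$. The running sum of $X$ is an affine function of $(i,\theta_i)$. From now on $\theta_i$ denotes this normalised sum, and the rules are defined for all $\theta\in\mathbb R^d$.

Call a kernel *admissible* if it is $\pi$-reversible and satisfies both (C) and (1) with $a=1-\rho$. The admissible kernels form a convex set. It contains every kernel that holds with a fixed probability $b\le\rho$ and otherwise draws independently from $\pi$.

Write $x=x(Z)$ as the coordinatewise quantile transform of a standard Gaussian vector $Z$. By the central limit theorem and equality of the variances, we may choose $N$ so that $\|X_k-Z_k\|_{L^2}\le e^{-M}$. The coordinates of $X-Z$ are independent and centred, so $\|W\cdot(X-Z)\|_{L^2}\le e^{-M}|W|$ for $W\in\mathbb R^d$.

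We claim that, for $V,W\in\mathbb R^d$ with $J(V,W)\le0$, there is an admissible kernel $R$, measurable in $(V,W)$, such that

$$\|R(W\cdot X)-V\cdot X\|_{L^2(\pi)}\le2e^{-M}|W| .\tag{19}$$

The condition on $J$ says that $|V-\frac{\rho-\sigma}2W|\le\frac{\rho+\sigma}2|W|$. By adding a scaled reflection to $\frac{\rho-\sigma}2I$, we obtain a symmetric matrix $\rho B$ with spectrum in $[-\sigma,\rho]$ and $\rho BW=V$.

Given $x$, draw $Z$ conditionally on $x(Z)=x$, and move to $x(BZ+(I-B^2)^{1/2}Z')$, where $Z'$ is an independent standard Gaussian vector. This kernel $\Gamma$ is the compression to functions of $x(Z)$ of a self-adjoint Gaussian autoregression operator. In the Hermite basis, the eigenvalues of that operator are products of eigenvalues of $B$, so they lie in $[-\sigma/\rho,1]$. Hence $R=(1-\rho)\Pi+\rho\Gamma$ is admissible. The Gaussian operator sends $W\cdot Z$ to $BW\cdot Z$, which gives (19).

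*Step 2. An approximate solution.* In Steps 2 and 3, $c$ and $C$ do not depend on $\ell$ or $N$. Let $F(z)=(z+\beta/2)e^{-z}$ and

$$\Phi=(1+c')(F^2+F'^2)-\frac{1-\alpha}\alpha(F^2)' .$$

By (10) and $\beta>2\alpha$, we can fix $c'>0$ so that $\int_0^\infty z^{-\beta}\Phi\,dz<0$. As a function of $\log z$, $z^{1-\beta}\Phi(z)$ is continuous and decays at least exponentially at both ends. By Riemann approximation there are $q>1$ and $z_*>1$ such that

$$\sum_kz_k^{1-\beta}\Phi(z_k)<0\tag{20}$$

for every finite geometric progression with ratio $q^2$ whose first term is at most $1/z_*$ and whose last term is at least $z_*$.

Put $\Lambda=q^\ell$, $\tau^+=2/(Az_*)$ and $\tau^-=2z_*/(A\Lambda^2)$. For $0\le k\le\ell$ and $\tau^-\le\tau\le\tau^+$, define

$$\nu_k=q^k,\quad z_k=\tfrac12A\nu_k^2\tau,\quad f_k=\nu_k^{-\beta}F(z_k),\quad G_k=\nu_kf_k,\quad H_k=A\nu_k^{1-\beta}F'(z_k).$$

Then $df_k/d\tau=\nu_kH_k/2$. Let $V_k=(H_k-G_k)/2$ and $W_k=(H_k+G_k)/2$. By (5) and (20),

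$$\sum_kJ(V_k,W_k)\le-c\sum_k(V_k^2+W_k^2).\tag{21}$$

Label the $d$ coordinates by pairs $(k,j)$ with $0\le k\le\ell$ and $1\le j\le M$. Let $y=(y_{kj})$ be a vector of angles, and let $dy$ be the uniform probability measure. Define the vectors $V(\tau,y)$ and $W(\tau,y)$ by

$$V_{kj}=V_k(\tau)\sin y_{kj},\qquad W_{kj}=W_k(\tau)\sin y_{kj}.$$

Their squared lengths are at most $Cd\Lambda^2$.

Under $dy$, $J(V,W)$ is the sum over $j$ of the $M$ independent variables $\sum_kJ(V_k,W_k)\sin^2y_{kj}$. Each has absolute value at most $2\sum_k(V_k^2+W_k^2)$, and its mean is half the left side of (21). By Hoeffding's inequality, $J(V,W)\le0$ outside a set of measure at most $e^{-cM}$.

Let $R(\tau,y)$ be the kernel in (19) where $J(V,W)\le0$, and the independent draw elsewhere. Then

$$\mathcal D:=\int_{\tau^-}^{\tau^+}\!\!\int\|R(\tau,y)(W\cdot X)-V\cdot X\|_{L^2(\pi)}^2\,dy\,d\tau\le Cd\Lambda^2e^{-cM}.$$

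Since $M=\ell^2$, we have for large $\ell$

$$\mathcal D<(1-\rho^2)\Lambda^{-2}.\tag{22}$$

Change $R$ to the independent draw for $\tau$ near $\tau^\pm$, and then convolve with a narrow smooth probability density in $(\tau,y)$. This preserves admissibility, by convexity, and changes $\mathcal D$ arbitrarily little. We may thus assume that $R$ is smooth, equals the independent draw near $\tau^\pm$, and satisfies (22).

*Step 3. One block.* Let $\xi\neq0$ be a small vector along a coordinate axis. Label the coordinates so that this axis is $(\ell,1)$. Put

$$\zeta=|\xi|/\Lambda,\qquad y_{kj}=\zeta\nu_k\theta_{kj},\qquad\tau_i=\tau^+-i\zeta^2,\qquad L=\lfloor(\tau^+-\tau^-)/\zeta^2\rfloor .$$

The block uses the kernels $R_i=R(\tau_i,y(\theta))$ for $0\le i<L$. They are periodic in $\theta$, so we may study the linear recursion (3) on the corresponding torus with uniform probability measure. Below, $O(\cdot)$ refers to $\zeta\to0$ with $\ell$ and $N$ fixed.

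Let $\tilde m_i=\sum_{k,j}f_k(\tau_i)\cos y_{kj}$, $V^i=V(\tau_i,y)$ and $W^i=W(\tau_i,y)$. Taylor's formula in $\theta$ gives

$$\Pi S(\tilde m_i+\zeta V^i\cdot X)=\tilde m_i+\operatorname{div}\big(\tfrac12\operatorname{grad}\tilde m_i-\zeta V^i\big)+O(\zeta^3)=\tilde m_{i+1}+O(\zeta^3),$$

$$QS(\tilde m_i+\zeta V^i\cdot X)=(\zeta V^i-\operatorname{grad}\tilde m_i)\cdot X+O(\zeta^2)=\zeta W^{i+1}\cdot X+O(\zeta^2).$$

Here we used $\nu_k(G_k/2+V_k)=df_k/d\tau$ and $V_k+G_k=W_k$.

Put $\tilde u_0=\tilde m_0$ and $\tilde u_{i+1}=\tilde m_{i+1}+QS(\tilde m_i+\zeta V^i\cdot X)$. Let $u_i$ solve (3) with the signed initial value $u_0=\tilde m_0$. The error $e_i=u_i-\tilde u_i$ satisfies

$$e_{i+1}=S(\Pi e_i+R_iQe_i+g_i)+O(\zeta^3),\qquad g_i=R_iQ\tilde u_i-\zeta V^i\cdot X .$$

Since $\Pi g_i=0$, (8) gives

$$\|e_{i+1}\|\le\big(\|e_i\|^2+\|g_i\|^2/(1-\rho^2)\big)^{1/2}+O(\zeta^3).$$

By induction, $\|e_L\|\le(\sum_i\|g_i\|^2/(1-\rho^2))^{1/2}+O(\zeta)$. Up to $O(\zeta)$, $\sum_i\|g_i\|^2$ is a Riemann sum for $\mathcal D$. Hence (22) gives $\|e_L\|\le1/\Lambda$ for small $\zeta$.

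The Fourier coefficient of $\tilde m_L$ at $\xi$ tends to $\frac12\Lambda^{-\beta}F(z_*)$ as $\zeta\to0$. Since $\beta<1$, the coefficient of $\Pi u_L$ has modulus at least $c\Lambda^{-\beta}$ when $\ell$ is large and $\zeta$ is small.

Let $U$ be the linear map $u_0\mapsto\Pi u_L$ on functions of $\theta$. It is a contraction in $L^2$. We have $\sum_kf_k(\tau^+)\le C$, and $f_k(\tau^+)$ decays doubly exponentially in $k$. The terms of $\tilde m_0$ with $k>\eta\ell$ therefore contribute $o(\Lambda^{-\beta})$ to the coefficient as $\ell\to\infty$. Expand the remaining cosines in exponentials. One of them has a frequency $\xi'$, along a coordinate axis, such that

$$0<|\xi'|\le\Lambda^{\eta-1}|\xi|,\qquad|\langle Ue^{\mathrm i\xi'\cdot\theta},e^{\mathrm i\xi\cdot\theta}\rangle|\ge c\Lambda^{-\beta}/M\ge\Lambda^{-\beta-\eta}.\tag{23}$$

We now fix $\ell$ large enough for all these statements. They then hold for every sufficiently small $\xi$.

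Return to the chain itself, and put $\chi_i(\xi)=Ee^{-\mathrm i\xi\cdot\theta_i}$. Let $h(\theta)$ be the expectation of $e^{-\mathrm i\xi\cdot\theta_L}$ when the block starts at $\theta$. It does not depend on the initial state, because the block begins with an independent draw. The inner product in (23) is the average of $h(\theta)e^{\mathrm i\xi'\cdot\theta}$ over the torus.

Start the block at any time $i$, and shift it by a vector $t$, so that it uses the kernel belonging to $\theta+t$. Then $|\chi_{i+L}(\xi)|=|Eh(\theta_i+t)|$. The average of $e^{\mathrm i\xi'\cdot t}Eh(\theta_i+t)$ over $t$ equals $\chi_i(\xi')$ times the inner product in (23). Hence, whatever the distribution at time $i$, some shift gives

$$|\chi_{i+L}(\xi)|\ge\Lambda^{-\beta-\eta}|\chi_i(\xi')| .\tag{24}$$

*Step 4. The final block.* From here on, constants may depend on $\ell$ and $N$. Let $\xi$ point along the first axis in the positive direction. Let $\delta<\min(\rho/2,1/4)$ be small, assume $|\xi|\le\delta^2$, and put $L=\lfloor\delta/|\xi|\rfloor$. In step $l=0,\dots,L$, hold with probability

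$$b_l(\theta)=l|\xi|(1+\cos(\xi\cdot\theta)),$$

and otherwise draw independently from $\pi$. Let $h(\theta)$ now be the expectation of $X_1$ after these steps, when they start at $\theta$.

Split the expectation according to the last independent draw. If it occurs in step $L-k$, when the sum is $\theta'$, the contribution is

$$(1-b_{L-k}(\theta'))\;\pi\Big(X_1\prod_{l=1}^kb_{L-k+l}(\theta'+lX)\Big).$$

Since $\pi(X_1)=0$, we may subtract the value of the product at $X=0$. The contribution is thus $O(k^2(2\delta)^k|\xi|)$. For $k=1$ it equals

$$-(1+O(\delta))\,L|\xi|\sin(\xi\cdot\theta')\,\pi(X_1\sin(|\xi|X_1)).$$

As $|\xi\cdot(\theta'-\theta)|\le C\delta$, we obtain

$$h(\theta)=-\delta|\xi|\sin(\xi\cdot\theta)+O(\delta^2|\xi|).$$

Fix $\delta$ so small that the Fourier coefficients of $h$ at $\pm\xi$ have modulus at least $\delta|\xi|/4$. Averaging over shifts as in Step 3 shows that some shift of this block gives

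$$\|p_{i+L+1}-\pi\|_{T.V.}\ge c|\xi|\,|\chi_i(\xi)| .\tag{25}$$

After that time we use the same kernels in reverse order, ending with the independent draw.

*Step 5. The whole chain.* Suppose that the kernels have been chosen up to a fixed time $i_0$, ending with an independent draw, and let $n$ be large. Let $\xi_0$ point along the first axis and have length $c_*n^{-\gamma}$, where $c_*$ is small enough for Steps 3 and 4. Define $\xi_{k+1}=\xi_k'$ by (23). Let $m$ be the first index with $|\xi_m|^2\le C_*/n$.

The block from $\xi_{k+1}$ to $\xi_k$ has length at most $C|\xi_k|^{-2}$, and $|\xi_k|$ decreases geometrically. We can therefore fix $C_*$ so that the $m$ blocks have total length at most $n/2$. By (23),

$$\Lambda^{(1-\eta)m}\le Cn^{1/2-\gamma}.$$

Place the blocks consecutively, in the order $k=m-1,\dots,0$, followed by the final block, which reaches (25) at time $n$. Between $i_0$ and the first block, use independent draws. When the first block starts,

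$$|\chi(\xi_m)|\ge|\chi_{i_0}(\xi_m)|\,(1-C_*/(2n))^n\ge c$$

for large $n$. Choose the shifts successively according to (24) and (25). Then

$$\|p_n-\pi\|_{T.V.}\ge c\,n^{-\gamma}\Lambda^{-(\beta+\eta)m}\ge c\,n^{-\gamma-(1/2-\gamma)(\beta+\eta)/(1-\eta)} .$$

If $\beta$ was chosen close to $2\alpha$ and $\eta$ small, this exceeds $n^{-\kappa-\varepsilon}$ for all large $n$.

All the new kernels that differ from the independent draw are used between times $n/4$ and $2n$. They are Lipschitz in $(i,\theta)$ with constant $C|\xi_0|\le Cn^{-\gamma}$. This also holds where blocks meet, since the kernels there are independent draws. The constant $C$ does not depend on $n$ or $i_0$. Repeating the construction along a rapidly increasing sequence of $n$ gives one chain that satisfies (D) and properties 1–3. □

**Proof of Theorem 3** The first assertion is contained in Lemma 4. For the second, condition on the history up to time $i$ and subtract $\theta_i$ from the later sums. The resulting chain satisfies (A)–(D), with bounds that do not depend on $i$ or on the history. By Theorem 1, the conditional expectation of $g(x_{i+n})$ is within $Cn^{-\kappa+\varepsilon}$ of $\pi(g)$. Multiply by $f(x_i)-Ef(x_i)$ and take expectations. □
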